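# Exactness of Hopf-type formulas and the curse of dimensionality for certain optimal control problems with non-concave potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hopf-type formulas reduce an optimal control problem with a convex initial cost to a concave maximization problem. When the running cost is a quadratic kinetic energy minus a potential, they are known to hold at all time horizons if the potential is concave. In this paper, we ask which potentials have this property. We give a complete answer for continuous one-dimensional potentials that attain their maximum, and hence for their separable sums: the potential must be unimodal, and certain phase-plane areas must be convex functions of the energy. This class contains continuously differentiable potentials that are concave on no interval. Moving away from the maximum, the slope can lose almost half of its size, but never more than half. In contrast, in every dimension, a non-positive piecewise affine potential must be concave if the formula is exact at a single horizon. Finally, for separable sums of $n$ copies of one continuous non-positive potential, we prove that exactness decides whether the curse of dimensionality can be avoided. For suitably normalized smooth convex initial costs, the number of queries needed to reach a small error per coordinate is bounded independently of $n$ if the formula is exact, and is at least exponential in $n$ otherwise. In the second case, the problem is also NP-hard for convex quadratic initial costs.

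## 1 Introduction

Optimal control problems in trajectory planning and robotics often have many state variables and a running cost that depends on the state. We consider problems of the form

$$
V_\Phi(\mathbf x,t)=\inf\left\{\int_0^t\Big(\tfrac12\|\dot\gamma(s)\|_{M^{-1}}^2-U(\gamma(s))\Big)ds+\Phi(\gamma(0)):\ \gamma(t)=\mathbf x\right\}. \tag{1}
$$

Here, $\gamma\in H^1(0,t;\mathbb R^n)$, the matrix $M$ is symmetric positive definite, and $\|\mathbf v\|^2_{M^{-1}}=\langle\mathbf v,M^{-1}\mathbf v\rangle$. The potential $U:\mathbb R^n\to(-\infty,0]$ is continuous, and the initial cost $\Phi:\mathbb R^n\to\mathbb R$ is convex. The associated Hamilton–Jacobi partial differential equation (HJ PDE) is

$$
\partial_tV+\tfrac12\langle\nabla_{\mathbf x}V,M\nabla_{\mathbf x}V\rangle+U(\mathbf x)=0,\qquad V(\cdot,0)=\Phi. \tag{2}
$$

The size of a grid for (2) grows exponentially with $n$. One way around this curse of dimensionality is to evaluate a representation formula by convex optimization [8]. Write $V(\mathbf x,t;\mathbf p)$ for the value (1) with linear initial cost $\langle\mathbf p,\cdot\rangle$, and $\Phi^*$ for the Legendre–Fenchel transform of $\Phi$. The Hopf-type formula is

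$$
V_\Phi(\mathbf x,t)=\sup_{\mathbf p\in\mathbb R^n}\{V(\mathbf x,t;\mathbf p)-\Phi^*(\mathbf p)\}. \tag{3}
$$

We call it *exact at time $t$* if it holds for every $\mathbf x$ and every convex $\Phi$.

For $U=0$, this is Hopf's formula [11, 1]. Rockafellar and Wolenski [14] extended it, under growth conditions, to Hamiltonians that are concave in the state and convex in the momentum. Chen, Darbon and Meng [4] computed $V(\mathbf x,t;\mathbf p)$ for certain separable, piecewise affine, 1-homogeneous concave potentials, and obtained fast solvers from (3).

Less is known without concavity. If the Hessian of $U$ is bounded above, the action is still convex for short horizons (see [12], for instance). Chow, Darbon, Osher and Yin [6] conjectured a related short-time formula under a pseudoconvexity assumption. Yegorov and Dower [15] reduced general problems to finite-dimensional optimization problems, which need not be convex. To our knowledge, it has not been asked whether concavity is necessary for (3) to hold at all times, or whether another method can avoid the curse of dimensionality when (3) fails.

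In this paper, we answer both questions for separable potentials.

- For continuous one-dimensional potentials that attain their maximum, we characterize exactness at all times by a condition that is strictly weaker than concavity (Propositions 2.1–2.3).
- In every dimension, exactness at one time forces concavity if $U$ is piecewise affine, or if $U$ is 1-homogeneous and $C^2$ away from the origin (Proposition 2.4).
- For $U(\mathbf x)=\sum_iU_0(x_i)$ and $M=I$, failure of (3) implies an exponential query lower bound and NP-hardness, while exactness gives a dimension-free query bound for smooth initial costs (Propositions 3.1 and 3.2).

The closest earlier result to our criterion is due to Chubarikov, Lykov and Malyshev [7, Theorem 2]. They characterized the absence of collisions among particles with given non-negative initial velocities in a positive $C^1$ force field. For a constant velocity $p\ge0$, their condition is the positivity of the function $\Gamma$ in (6) below. They also showed that a single downward jump of a piecewise constant force causes collisions. Our criterion involves the trajectories that turn around, which we show to control all the others, and it requires no differentiability.

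The paper is organized as follows. Section 2 studies the exactness of (3), first in one dimension, then for separable potentials, and then without separability. Section 3 contains the complexity results. Section 4 gives a summary and some open questions. Technical lemmas and computations are collected in the Appendix.

## 2 Exactness of the Hopf-type formula

Throughout, we write $W=-U\ge0$. A linear change of variables turns $M$ into the identity and preserves exactness, so we take $M=I$ in all proofs. Define

$$
A_t(\mathbf y,\mathbf x)=\min\left\{\int_0^t\Big(\tfrac12\|\dot\gamma\|^2+W(\gamma)\Big)ds:\ \gamma(0)=\mathbf y,\ \gamma(t)=\mathbf x\right\},
$$

so that $V_\Phi(\mathbf x,t)=\min_{\mathbf y}\{\Phi(\mathbf y)+A_t(\mathbf y,\mathbf x)\}$. We denote by $Y(\mathbf x,t;\mathbf p)$ the set of minimizers $\mathbf y$ when $\Phi=\langle\mathbf p,\cdot\rangle$.

By a standard duality argument (Lemma A.2), formula (3) is exact at time $t$ if and only if $A_t(\cdot,\mathbf x)$ is convex for every $\mathbf x$. This holds when $W$ is convex, because the action is then convex in $\gamma$. Our task is to find the other cases.

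### 2.1 One-dimensional case

Let $n=1$, and assume that $U$ attains its maximum. After a translation and the addition of a constant, we have $W(0)=0$. The *branches* of $W$ are the functions $w_\pm(r)=W(\pm r)$ for $r\ge0$.

For a branch $w$, a level $E\ge0$, and parameters $x\ge0$ and $p\le0$, define

$$
v_E(r)=\sqrt{2(w(r)-E)_+},\qquad G_{x,p}(E)=\int_0^x\big(v_E(r)+\min\{v_E(r),|p|\}\big)\,dr. \tag{4}
$$

Thus $G_{x,p}(E)$ is the area of the phase-plane region

$$
\{(r,q):\ 0\le r\le x,\ q\ge p,\ \tfrac12q^2-w(r)<-E\}.
$$

We call $w$ *admissible* if it is nondecreasing and $G_{x,p}$ is convex on $[0,\infty)$ for all $x\ge0$ and $p\le0$.

This condition is easier to read in terms of the inverse function. If $w$ is nondecreasing and unbounded, let $z(u)=\max\{r:w(r)\le u\}$. Computing the area in the other order gives

$$
G_{x,p}(E)=\int_p^\infty\big(x-z(E+\tfrac12q^2)\big)_+\,dq. \tag{5}
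$$

We call $w$ *regular* if it is a homeomorphism of $[0,\infty)$ and $z$ is $C^2$ on $(0,\infty)$ with $z'>0$. For such $w$ and $q>0$, define

$$
\Gamma(E,p,q)=\frac{z'(E+\frac12q^2)}{q}-\int_p^qz''(E+\tfrac12\sigma^2)\,d\sigma. \tag{6}
$$

By Lemma A.3, a regular branch is admissible if and only if $\Gamma(E,p,q)>0$ whenever $E>0$ and $p\le0<q$. If moreover $\int_1^\infty|z''(u)|u^{-1/2}du<\infty$, this is equivalent to

$$
\int_p^\infty z''(E+\tfrac12q^2)\,dq\le0\qquad\text{for all }E>0,\ p\le0. \tag{7}
$$

Convexity of $w$ means $z''\le0$ pointwise, whereas (7) only asks for this inequality on average.

Proposition 2.1 shows that admissibility characterizes exactness. Proposition 2.2 measures how far an admissible branch can be from convex.

**Proposition 2.1.** *Let $W:\mathbb R\to[0,\infty)$ be continuous with $W(0)=0$. Then (3) is exact at every time $t>0$ if and only if both branches of $W$ are admissible.*

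*Proof.* For necessity, assume that every $A_t(\cdot,x)$ is convex.

*Step 1: monotonicity.* Since $\frac12\dot\gamma^2+W\ge\sqrt{2W}\,|\dot\gamma|$, we have

$$
A_t(y,0)\ge\psi(y):=\Big|\int_0^y\sqrt{2W(r)}\,dr\Big|.
$$

Moving from $y$ to $0$ with speed $\sqrt{2(W+\varepsilon)}$ and then resting costs at most $|\int_0^y\sqrt{2(W+\varepsilon)}\,dr|$. Hence $A_t(y,0)\to\psi(y)$ as $t\to\infty$. Therefore $\psi$ is convex, which means that both branches are nondecreasing. By symmetry, we now consider only $w=w_+$.

*Step 2: a formula for the value.* Fix $x>0$, $p\le0$ and $t>0$. Write $G=G_{x,p}$, and take the convex initial cost $\Phi(y)=|p|(x-y)_+$. Replacing a trajectory by its positive part does not increase its cost, so let $\gamma\ge0$ end at $x$.

Set $y=\gamma(0)$, $a=\min\gamma$ and $E=w(a)$. Then $\frac12\dot\gamma^2+w(\gamma)\ge E+v_E(\gamma)|\dot\gamma|$, and $v_E=0$ on $[0,a]$. The trajectory travels from $y$ to $a$ and then to $x$, so

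$$
\operatorname{cost}(\gamma)\ \ge\ Et+\int_0^xv_E\,dr+\int_0^yv_E\,dr+|p|(x-y)_+\ \ge\ Et+G(E). \tag{8}
$$

Conversely, let $E$ minimize $Et+G(E)$ over $[0,\infty)$. Then $E\le w(x)$, because $G$ vanishes beyond $w(x)$. Define

$$
a=\max\{r\le x:w(r)\le E\},\qquad y_E=\max\{r\le x:w(r)\le E+\tfrac12p^2\}.
$$

Minimality and Fatou's lemma give

$$
t\ge\liminf_{\delta\downarrow0}\frac{G(E)-G(E+\delta)}{\delta}\ge\int_a^x\frac{dr}{v_E}+\int_a^{y_E}\frac{dr}{v_E}.
$$

So there is enough time to move from $y_E$ to $a$ with speed $v_E$, rest at $a$, and move to $x$ with speed $v_E$. This trajectory costs exactly $Et+G(E)$. By (8), it is optimal, and

$$
V_\Phi(x,t)=\min_{E\ge0}\{Et+G(E)\}. \tag{9}
$$

*Step 3: convexity of $G$.* The function $G$ is continuous, strictly decreasing on $[0,w(x)]$, and zero afterwards. Suppose that it is not convex. Its convex envelope then provides $t>0$ and $E_1<E_2\le w(x)$ such that $E_1$ and $E_2$ are minimizers in (9), while no point of $(E_1,E_2)$ is.

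We claim that $E_1+\frac12p^2\ge w(x)$. If not, there exists $y$ with

$$
y_{E_1}<y<y_{E_2}\le x,\qquad E_1<w(y)-\tfrac12p^2<E_2.
$$

Both $y_{E_1}$ and $y_{E_2}$ minimize the convex function $\Phi+A_t(\cdot,x)$. Hence some non-negative optimal trajectory starts at $y$. For this trajectory, both inequalities in (8) are equalities, and its level $E$ is a minimizer in (9). The second equality forces $v_E\le|p|$ on $[0,y]$ and $v_E\ge|p|$ on $[y,x]$, so $v_E(y)=|p|$. Since $w(y)\ge E$, we get $E=w(y)-\frac12p^2\in(E_1,E_2)$. This contradiction proves the claim.

For $p=0$, the claim contradicts $E_1<w(x)$, so $G_{x,0}$ is convex. For $p<0$, the claim gives $G=2G_{x,0}$ on $[E_1,E_2]$. Then $G$ is convex on that interval, contrary to the choice of $E_1$ and $E_2$. Thus $w$ is admissible.

We now prove sufficiency. Assume that both branches are admissible.

*Step 4: reduction to a linear equation.* Convexity survives pointwise limits. By Lemmas A.1 and A.4, we may therefore assume that $W$ is $C^2$, that $W'$ is bounded, and that both branches are regular. An optimal trajectory for the initial cost $y\mapsto py$, with $p\in\mathbb R$, then solves

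$$
\ddot\gamma=W'(\gamma),\qquad\gamma(0)=y,\qquad\dot\gamma(0)=p.
$$

Let $J=\partial\gamma/\partial y$, so that $\ddot J=W''(\gamma)J$, $J(0)=1$ and $\dot J(0)=0$.

It suffices to prove that $J(s)>0$ for all $s>0$ when $y\ne0$. Indeed, $y\mapsto\gamma(t)$ is then strictly increasing. Every $Y(x,t;p)$ is therefore a singleton, and Lemma A.2 gives exactness.

By symmetry, let $y>0$, and let $z$ be the inverse of $w_+$. Differentiating the conserved quantity $E=W(\gamma)-\frac12\dot\gamma^2=W(y)-\frac12p^2$ with respect to $y$ gives

$$
W'(\gamma)J-\dot\gamma\dot J=W'(y)>0. \tag{10}
$$

*Step 5: the case $p\le0$.* Suppose first that $p<0$. As long as $\dot\gamma<0$, identity (10) shows that $J/\dot\gamma$ decreases from its initial value $1/p<0$. Hence $J>0$ during this time. If $E\le0$, then $\dot\gamma$ never vanishes, since the equilibrium $(0,0)$ cannot be reached in finite time. This settles the case $p<0$, $E\le0$.

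In all remaining cases, including $p>0$, the trajectory stays in $(0,\infty)$. The velocity $q=\dot\gamma$ is strictly increasing, and $\gamma=z(E+\frac12q^2)$. Using (10) and $z''=-W''/(W')^3$, we obtain

$$
\frac{d}{ds}\frac{\dot J}{W'(\gamma)}=W'(y)\frac{W''(\gamma)}{W'(\gamma)^2}=-W'(y)\,z''(E+\tfrac12q^2)\,\dot q.
$$

Integrating and substituting into (10) yields

$$
J=W'(y)\Big(z'(E+\tfrac12q^2)-q\int_p^qz''(E+\tfrac12\sigma^2)\,d\sigma\Big).
$$

This is positive at $q=0$, and it equals $W'(y)\,q\,\Gamma(E,p,q)$ for $q>0$. When $p\le0$ and $E>0$, Lemma A.3 therefore gives $J>0$.

*Step 6: the case $p>0$.* We must show that $\Gamma(E,p,q)>0$ for $q>p$. Set $u=E+\frac12p^2=W(y)$ and $R=E+\frac12q^2$. Let $\nu$ be the signed measure $z'(R)\delta_R-z''(\xi)\,d\xi$ on $(u,R]$. For $u<\eta<R$, we have

$$
\Gamma(E,p,q)=\int_{(u,R]}\frac{d\nu(\xi)}{\sqrt{2(\xi-E)}},\qquad
\Gamma\big(\eta,0,\sqrt{2(R-\eta)}\big)=\int_{(\eta,R]}\frac{d\nu(\xi)}{\sqrt{2(\xi-\eta)}}.
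$$

We use the following identity, familiar from the overshoot law of the $\frac12$-stable subordinator. For $E<u<\xi$,

$$
\frac1{\sqrt{\xi-E}}=\int_u^\xi\frac{k(\eta)}{\sqrt{\xi-\eta}}\,d\eta,\qquad k(\eta)=\frac{\sqrt{u-E}}{\pi(\eta-E)\sqrt{\eta-u}}.
$$

It is verified by substituting $\eta=u+(\xi-u)\sin^2\theta$. Fubini's theorem and Lemma A.3 now give

$$
\Gamma(E,p,q)=\int_u^Rk(\eta)\,\Gamma\big(\eta,0,\sqrt{2(R-\eta)}\big)\,d\eta>0.\qquad\square
$$

**Proposition 2.2.** *The following statements hold.*

*(a) If $w$ is admissible and $0\le r_1<r_2\le r_3<r_4$, then*

$$
\frac{w(r_4)-w(r_3)}{r_4-r_3}\ \ge\ \frac12\cdot\frac{w(r_2)-w(r_1)}{r_2-r_1}.
$$

*(b) The constant $\frac12$ cannot be increased.*

*(c) There is an even potential $U\in C^1(\mathbb R)$, concave on no interval, for which (3) is exact at every time.*

*Proof.* (a) By Lemma A.4, we may assume that $w$ is regular. For $0<E<u$ and $q=\sqrt{2(u-E)}$, the inequality $\Gamma(E,-q,q)>0$ reads

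$$
\frac{z'(u)}{\sqrt{u-E}}>2\int_E^u\frac{z''(\xi)}{\sqrt{\xi-E}}\,d\xi.
$$

We apply Abel's inversion. Fix $u_0\in(0,u)$, multiply by $(E-u_0)^{-1/2}$, and integrate over $E\in(u_0,u)$. Since $\int_{u_0}^\xi((\xi-E)(E-u_0))^{-1/2}dE=\pi$, we get

$$
\pi z'(u)>2\pi\big(z'(u)-z'(u_0)\big).
$$

Thus $z'(u)<2z'(u_0)$. Equivalently, $w'(r')>\frac12w'(r)$ whenever $0<r<r'$, and the mean value theorem gives (a).

The examples for (b) and (c) are constructed in Appendix B. $\square$

**Remark 2.1.** The potentials of [4] have linear branches, so they satisfy (7) with equality. By Proposition 2.2(a), a non-zero admissible branch grows at least linearly. In particular, (3) fails at some time for $W(x)=|x|^\alpha$ with $0<\alpha<1$, and for $W(x)=\log(1+|x|)$.

### 2.2 Separable high-dimensional case

As in [4], assume that there are an invertible matrix $P$ and a vector $\mathbf u_0$ such that

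$$
M=PP^T,\qquad W(P\mathbf y+\mathbf u_0)=\sum_{i=1}^nW_i(y_i), \tag{11}
$$

where each $W_i:\mathbb R\to[0,\infty)$ is continuous. The next proposition transfers the characterization to this setting. It also shows that, for Lipschitz potentials, exactness cannot return once it is lost.

**Proposition 2.3.** *Assume (11).*

*(a) Formula (3) is exact at time $t$ if and only if it is exact at time $t$ for each $W_i$. If $W_i(0)=0$ for all $i$, it is exact at every time if and only if all $2n$ branches are admissible.*

*(b) If each $W_i$ is Lipschitz, there is $t^*\in[0,\infty]$ such that (3) is exact at time $t>0$ if and only if $t\le t^*$.*

*Proof.* (a) After an affine change of variables, we have $P=I$ and $\mathbf u_0=0$. Then $A_t(\mathbf y,\mathbf x)=\sum_iA^i_t(y_i,x_i)$, where $A^i_t$ corresponds to $W_i$. This sum is convex in $\mathbf y$ if and only if each term is. Now apply Lemma A.2 and Proposition 2.1.

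(b) By (a), we may take $n=1$. The set of times at which (3) is exact is closed in $(0,\infty)$ by Lemmas A.1 and A.2. Suppose that (3) is exact at time $t$ but not at some time $s<t$. Lemma A.2(b) gives $x_0$, $p$ and $y_1<y_0<y_2$ such that $Y(x_0,s;p)$ contains $y_1$ and $y_2$ but not $y_0$.

For $y\le y'$ and $x\le x'$, a trajectory from $y$ to $x'$ must meet a trajectory from $y'$ to $x$. Exchanging their tails gives

$$
A_s(y,x)+A_s(y',x')\le A_s(y,x')+A_s(y',x).
$$

Consequently, $y_2$ is a strictly better initial point than $y_0$ for every terminal point $x\ge x_0$, and $y_1$ is strictly better for every $x\le x_0$. So no optimal trajectory on $[0,s]$ for the initial cost $y\mapsto py$ starts at $y_0$. However, Lemma A.5(b) provides such a trajectory on $[0,t]$, and its restriction to $[0,s]$ is optimal. This is a contradiction. $\square$

**Remark 2.2.** The case $0<t^*<\infty$ occurs for $W(x)=1-\cos x$. Here $W''\ge-1$, and $\int_0^th^2\le t^2\int_0^t\dot h^2$ whenever $h(t)=0$. Hence the action is convex for $t\le1$. On the other hand, the branches are not admissible.

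### 2.3 The general high-dimensional case

We now drop separability. The potentials of [4] are both piecewise affine and, up to a translation, 1-homogeneous. The following proposition shows that the first property makes concavity necessary, and that the second does so under a smoothness assumption. Here, a piecewise affine function is a continuous function that is affine on each cell of a finite arrangement of hyperplanes.

**Proposition 2.4.** *Let $M$ be symmetric positive definite. Let $U:\mathbb R^n\to(-\infty,0]$ be either piecewise affine, or positively 1-homogeneous and $C^2$ on $\mathbb R^n\setminus\{0\}$. If (3) is exact at one time $t>0$, then $U$ is concave, and hence (3) is exact at every time.*

*Proof.* In both cases, $W$ is Lipschitz, with some constant $L>0$. By Lemma A.5, for every $\mathbf y$ and $\mathbf p$ there is an optimal trajectory $\gamma$ for the initial cost $\langle\mathbf p,\cdot\rangle$ such that

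$$
\|\gamma(s)-\mathbf y-s\mathbf p\|\le\tfrac12Ls^2\qquad\text{for }s\in[0,t]. \tag{12}
$$

Let $\boldsymbol\xi$ be a unit vector, let $0<\tau\le t$, and set $h(s)=\varepsilon(1-s/\tau)_+\boldsymbol\xi$. Comparing $\gamma$ with $\gamma+h$ and $\gamma-h$ gives

$$
0\le\frac{\varepsilon^2}{\tau}+\int_0^\tau\Delta(s)\,ds,\qquad\Delta=W(\gamma+h)+W(\gamma-h)-2W(\gamma). \tag{13}
$$

We assume that $W$ is not convex and contradict (13).

Suppose first that $W$ is piecewise affine. Its restriction to some line is not convex. After a small perturbation, this line lies in none of the hyperplanes and avoids their pairwise intersections. The restriction has a concave kink at some point $\mathbf y$, which then lies on exactly one hyperplane. Near $\mathbf y$, we therefore have

$$
W(\mathbf x)=\ell(\mathbf x)-\kappa|\langle\boldsymbol\xi,\mathbf x-\mathbf y\rangle|,
$$

with $\ell$ affine, $\kappa>0$ and $\|\boldsymbol\xi\|=1$.

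Take $\mathbf p=0$ and fix a small $\tau$. For small $\varepsilon$, we have

$$
\Delta=-2\kappa\big(\|h\|-|\langle\boldsymbol\xi,\gamma-\mathbf y\rangle|\big)_+\le0\qquad\text{on }[0,\tau].
$$

By (12), $\Delta\le-\kappa\varepsilon/2$ for $s\le\sqrt{\varepsilon/(2L)}$. The right-hand side of the inequality in (13) is thus at most $\varepsilon^2/\tau-\kappa\varepsilon^{3/2}/\sqrt{8L}$, which is negative for small $\varepsilon$.

Suppose next that $W$ is 1-homogeneous. Then $n\ge2$, since non-negative 1-homogeneous functions on $\mathbb R$ are convex. Segments avoiding the origin are dense among all segments, so the Hessian of $W$ fails to be positive semidefinite at some $\mathbf p\neq0$. Choose a unit vector $\boldsymbol\xi$, $\kappa>0$ and $0<\delta<\|\mathbf p\|$ such that $\langle D^2W\boldsymbol\xi,\boldsymbol\xi\rangle\le-\kappa$ on the closed ball of radius $\delta$ about $\mathbf p$.

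Take $\mathbf y=0$ and $\tau=\min\{t,\delta/L\}$. For $2\varepsilon/\delta\le s\le\tau$ and $|\theta|\le1$, the point $(\gamma(s)+\theta h(s))/s$ lies in that ball by (12). Since $D^2W$ is homogeneous of degree $-1$, we get $\Delta(s)\le-\kappa\|h(s)\|^2/s$. For smaller $s$, we use $\Delta\le2L\varepsilon$. For small $\varepsilon$, the right-hand side of the inequality in (13) is then at most

$$
\varepsilon^2\Big(\frac1\tau+\frac{4L}\delta-\frac\kappa4\log\frac{\tau\delta}{4\varepsilon}\Big)<0.\qquad\square
$$

## 3 Efficient algorithms and lower bounds

In this section, we show that the failure of (3) obstructs every algorithm. Fix a continuous function $W_0:\mathbb R\to[0,\infty)$ and a horizon $t>0$. For each $n$, consider (1) with

$$
M=I,\qquad W(\mathbf x)=\sum_{i=1}^nW_0(x_i).
$$

From now on, $A_t(y,x)$, $V(x,t;p)$ and $Y(x,t;p)$ with scalar arguments refer to $W_0$. We write $\mathbf 1=(1,\dots,1)$. Section 3.1 treats initial costs given by an oracle, and Section 3.2 treats explicitly given quadratic costs.

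### 3.1 Convex initial costs

For $B>0$, let $\mathcal F_{n,B}$ be the set of convex functions $\Phi$ on $\mathbb R^n$ with 1-Lipschitz gradient and $\|\nabla\Phi(0)\|\le B\sqrt n$. A *query* returns one of the following at a chosen point:

- the value of $\Phi$, $\nabla\Phi$ or $\Phi^*$;
- the proximal point of $\lambda\Phi$ or $\lambda\Phi^*$, for a chosen $\lambda>0$.

These include all the operations on $\Phi$ used by the ADMM solver in [4]. An algorithm may know $W_0$ completely, and only its queries are counted.

Let $N(n,\varepsilon,B)$ be the least number of queries with which a randomized algorithm can compute $V_\Phi(\mathbf x,t)$ within $\varepsilon n$, with probability at least $2/3$, for every $\mathbf x\in[-B,B]^n$ and $\Phi\in\mathcal F_{n,B}$.

**Proposition 3.1.** *The following statements hold.*

*(a) If (3) is exact at time $t$ for $W_0$, then $N(n,\varepsilon,B)\le C\varepsilon^{-1/2}$ for all $n$ and $0<\varepsilon\le1$, where $C$ depends only on $W_0$, $t$ and $B$.*

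*(b) Otherwise, there are $B,\varepsilon,c>0$ such that $N(n,\varepsilon,B)\ge\frac13e^{cn}$ for all $n$.*

*Proof.* (a) The function $F(\mathbf y)=\sum_iA_t(y_i,x_i)$ is convex, and $V_\Phi(\mathbf x,t)=\min(\Phi+F)$. Comparing a minimizer $\mathbf y^*$ with $0$ gives

$$
\frac{\|\mathbf y^*-\mathbf x\|^2}{2t}-B\sqrt n\,\|\mathbf y^*\|\le F(0)\le n\max_{|x|\le B}A_t(0,x).
$$

Hence $\|\mathbf y^*\|^2\le C'n$, where $C'$ depends only on $W_0$, $t$ and $B$.

Apply the accelerated proximal gradient method, started at $0$. Each step uses one gradient of $\Phi$ and solves $n$ independent scalar convex problems. After $k$ steps, the error in the objective is at most $2\|\mathbf y^*\|^2/(k+1)^2$ [2, Theorem 4.4]. One more query evaluates the objective, and (a) follows.

(b) We hide a spike on a ball, a device familiar from oracle lower bounds in optimization and convex geometry [13, 3].

By Lemma A.2(b), there are $x,p,m\in\mathbb R$ and $d>0$ such that the non-negative function

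$$
\phi(s)=A_t(m+s,x)+p(m+s)-V(x,t;p)
$$

satisfies $\phi(\pm d)=0<\phi(0)$. Choose $\rho,\beta>0$ with $\phi\ge\beta$ on $[-4\rho,4\rho]$.

Let $K_0$ be the closed ball of radius $\rho\sqrt n$ about the origin. For $\sigma\in\{-1,1\}^n$, let $K_\sigma$ be the convex hull of $K_0$ and $d\sigma$. For $j=0$ or $j=\sigma$, define

$$
\Phi_j(\mathbf y)=p\langle\mathbf 1,\mathbf y\rangle+\tfrac12\operatorname{dist}(\mathbf y-m\mathbf 1,K_j)^2.
$$

These costs belong to $\mathcal F_{n,B}$ for $B=1+|x|+|p|+|m|$. Moreover,

$$
V_{\Phi_j}(x\mathbf 1,t)-nV(x,t;p)=\min_{\mathbf s}\Big\{\sum_i\phi(s_i)+\tfrac12\operatorname{dist}(\mathbf s,K_j)^2\Big\}.
$$

For $j=\sigma$, the minimum is zero, attained at $d\sigma$. For $j=0$, the second term is at least $\rho^2n/2$ if $\|\mathbf s\|\ge2\rho\sqrt n$. If instead $\|\mathbf s\|<2\rho\sqrt n$, then at least $3n/4$ coordinates lie in $[-4\rho,4\rho]$, so the first term is at least $3\beta n/4$. The two values therefore differ by at least $3\varepsilon n$, where $3\varepsilon=\min\{\rho^2/2,3\beta/4\}$.

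Let $\Pi_j$ be the projection onto $K_j$, and let $h_j$ be its support function. The value and gradient of $\Phi_j$ at $\mathbf y$ are determined by $\Pi_j(\mathbf y-m\mathbf 1)$. We also have

$$
\operatorname{prox}_{\lambda\Phi_j}(\mathbf y)=m\mathbf 1+\frac{\mathbf s+\lambda\Pi_j\mathbf s}{1+\lambda}\quad\text{with }\mathbf s=\mathbf y-(m+\lambda p)\mathbf 1,
$$

$$
\Phi_j^*(p\mathbf 1+\mathbf s)=m\langle\mathbf 1,\mathbf s\rangle+h_j(\mathbf s)+\tfrac12\|\mathbf s\|^2.
$$

Together with Moreau's identity, these formulas show that every answer is determined by $\Pi_j\mathbf s$ or $h_j(\mathbf s)$, for one vector $\mathbf s$ that depends only on the query.

If $d\langle\sigma,\mathbf s\rangle\le\rho\sqrt n\|\mathbf s\|$, then $K_\sigma$ lies in the supporting half-space of $K_0$ with normal $\mathbf s$. In that case, $h_\sigma(\mathbf s)=h_0(\mathbf s)$ and $\Pi_\sigma\mathbf s=\Pi_0\mathbf s$. For fixed $\mathbf s$ and uniformly random $\sigma$, Hoeffding's inequality shows that this condition fails with probability at most $e^{-cn}$, where $c=\rho^2/(2d^2)$.

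Run an algorithm with at most $N$ queries on $\Phi_0$ and on $\Phi_\sigma$, using the same random seed. The queries of the first run are independent of $\sigma$, so the runs differ with probability at most $Ne^{-cn}$. With probability at least $1/3$, both outputs are correct and therefore different. Hence $Ne^{-cn}\ge1/3$. $\square$

**Remark 3.1.** If $W_0(0)=0$, then case (a) holds at every horizon precisely when both branches of $W_0$ are admissible. If $W_0$ is Lipschitz, the transition from (a) to (b) occurs at the horizon $t^*$ of Proposition 2.3. If $W_0$ is piecewise affine and not convex, then case (b) holds at every horizon, however short. An example is $W_0(x)=\min\{|x|,1\}$.

### 3.2 Quadratic initial costs

A diagonal quadratic initial cost splits the problem into $n$ scalar problems, whatever $W_0$ is. General convex quadratic costs already make the problem hard when (3) fails. Related hardness results for separable concave penalties appear in [5].

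**Proposition 3.2.** *Suppose that (3) is not exact at time $t$ for $W_0$. Then there are $x\in\mathbb Q$ and $\varepsilon>0$ for which the following problem is NP-hard: given $n$ and a convex quadratic function $\Phi$ on $\mathbb R^n$ with rational coefficients, compute $V_\Phi(x\mathbf 1,t)$ within $\varepsilon n$.*

*Proof.* Non-convexity of $A_t(\cdot,x)$ is an open condition on $x$, so it holds for a rational $x$. By Lemma A.6, there are a strictly convex quadratic $Q$ and numbers $\alpha\in\mathbb R$, $\beta>0$ such that

$$
\chi(s)=A_t(\alpha+\beta s,x)+Q(\alpha+\beta s)
$$

is non-negative and vanishes exactly at $s=\pm1$. The function $\chi$ is continuous and grows at least quadratically. Hence, for every $\eta>0$, there is $C_\eta$ such that

$$
(|s|-1)^2\le\eta+C_\eta\chi(s)\qquad\text{for all }s\in\mathbb R. \tag{14}
$$

We use the following result [9, Section 2.1]. Consider formulas in conjunctive normal form in which each clause has three distinct variables and each variable occurs in five clauses. For some $\theta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\theta$ of the clauses.

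Given such a formula with $k$ clauses, encode true and false by $1$ and $-1$. Add two new variables for each clause, and require that these two variables and the three literals sum to $1$. This gives a system $D\mathbf s=\mathbf 1$ in $n=13k/5$ variables. Each row and column of $D$ has at most five non-zero entries, all equal to $\pm1$, so $\|D\|\le5$.

With $s_i=(y_i-\alpha)/\beta$, set $\Phi(\mathbf y)=\sum_iQ(y_i)+\|D\mathbf s-\mathbf 1\|^2$. Then

$$
V_\Phi(x\mathbf 1,t)=\min\Psi,\qquad\Psi=\sum_i\chi(s_i)+\|D\mathbf s-\mathbf 1\|^2.
$$

If the formula is satisfiable, the system has a solution in $\{-1,1\}^n$, and $\min\Psi=0$.

In the other case, each violated clause has a residual of size at least $2$. Every sign vector $\sigma$ then satisfies $\|D\sigma-\mathbf 1\|^2\ge4\theta k\ge\theta n$. Given $\mathbf s$, take the nearest sign vector $\sigma$. By (14),

$$
\theta n\le2\|D\mathbf s-\mathbf 1\|^2+50\|\mathbf s-\sigma\|^2\le50\eta n+\max\{2,50C_\eta\}\,\Psi.
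$$

Choosing $\eta=\theta/100$ gives $\min\Psi\ge cn$, with $c>0$ independent of the formula.

It remains to make the coefficients rational. Replace $\alpha$, $\beta$ and the coefficients of $Q$ by rationals within a small distance $\delta$. The cost $\Phi$ stays convex and changes by at most $C\delta(n+\|\mathbf y\|^2)$. By (14), this is at most $C'\delta(n+\Psi)$, with $C'$ independent of the formula. For a small fixed $\delta$, the two cases therefore have values at most $cn/4$ and at least $3cn/4$. Take $\varepsilon=c/5$. $\square$

## 4 Summary

We characterized the continuous one-dimensional potentials attaining their maximum, and their separable sums, for which the Hopf-type formula is exact at all times. Concavity is not necessary in general, but it is necessary for piecewise affine potentials in every dimension. For separable potentials with identical summands, exactness separates dimension-free query complexity from exponential query complexity.

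Outside the two classes of Proposition 2.4, we have no characterization for non-separable potentials. A natural next question is whether admissibility of $w$ implies exactness for the central potential $U(\mathbf x)=-w(\|\mathbf x\|)$ when $n\ge2$ and $M=I$.

## Appendix A. Some technical lemmas

**Lemma A.1.** *For continuous $W\ge0$, the minimum defining $A_t(\mathbf y,\mathbf x)$ is attained, is at least $\|\mathbf x-\mathbf y\|^2/(2t)$, and is continuous in $(t,\mathbf y,\mathbf x)$ for $t>0$. If continuous non-negative functions $W_k$ converge to $W$ locally uniformly, then the corresponding actions converge to $A_t$ pointwise.*

*Proof.* The lower bound follows from the Cauchy–Schwarz inequality. Comparison with the straight line bounds near-minimizers in $H^1$, and hence in the supremum norm. These bounds are locally uniform in $(t,\mathbf y,\mathbf x)$ and uniform in $k$. Existence follows by the direct method, and convergence follows because only a bounded set of positions is involved. For continuity, rescale time in a minimizer, add an affine function to adjust its endpoints, and use the uniform continuity of $W$ on bounded sets. $\square$

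**Lemma A.2.** *Fix $\mathbf x$ and $t>0$, and let $f=A_t(\cdot,\mathbf x)$.*

*(a) Formula (3) holds at $(\mathbf x,t)$ for every convex $\Phi$ if and only if $f$ is convex.*

*(b) If $n=1$ and $f$ is not convex, then there are $p$ and $y_1<y_2$ such that $Y(x,t;p)$ contains $y_1$ and $y_2$ but no point between them.*

*Proof.* (a) We have $V(\mathbf x,t;\mathbf p)=-f^*(-\mathbf p)$. By Fenchel's duality theorem, the right-hand side of (3) equals $\min(\Phi+f^{**})$. The left-hand side equals $\min(\Phi+f)$, so the two agree if $f$ is convex. Conversely, take $\Phi=k\|\cdot-\mathbf y\|$ and let $k\to\infty$. Since $f$ and $f^{**}$ are continuous and non-negative, we get $f(\mathbf y)=f^{**}(\mathbf y)$.

(b) Let $(y_1,y_2)$ be a component of the open set $\{f^{**}<f\}$. The convex envelope $f^{**}$ is affine on this interval. The interval is bounded, because $f^{**}$ grows at least quadratically. Let $-p$ be the slope of $f^{**}$ there. $\square$

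**Lemma A.3.** *A regular branch is admissible if and only if $\Gamma(E,p,q)>0$ for all $E>0$ and $p\le0<q$. If $\int_1^\infty|z''(u)|u^{-1/2}du<\infty$, this is equivalent to (7).*

*Proof.* First note that

$$
\partial_q\Gamma=-z'(E+\tfrac12q^2)/q^2<0. \tag{15}
$$

Let $x>0$, $R=w(x)$, $0<E<R$ and $q=\sqrt{2(R-E)}$. By (5),

$$
G_{x,p}'(E)=-\int_{\max\{p,-q\}}^qz'(E+\tfrac12\sigma^2)\,d\sigma.
$$

This derivative is continuous and tends to $0$ as $E\uparrow R$, while $G_{x,p}=0$ on $[R,\infty)$. Differentiating again gives $G_{x,p}''=\Gamma(E,p,q)$ if $q>|p|$, and $G_{x,p}''=2\Gamma(E,0,q)$ if $q<|p|$.

Thus positivity of $\Gamma$ implies admissibility. Conversely, admissibility gives $\Gamma\ge0$ for all $q>|p|$, and then (15) gives $\Gamma>0$ for all $q>0$.

Under the integrability assumption, dominated convergence shows that $z'(R)/\sqrt R\to0$ as $R\to\infty$. Hence $\Gamma$ decreases strictly to $-\int_p^\infty z''(E+\frac12\sigma^2)\,d\sigma$ as $q\to\infty$. This proves the second statement. $\square$

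**Lemma A.4.** *If both branches of $W$ are admissible, then $W$ is a locally uniform limit of $C^2$ functions with bounded derivatives and regular admissible branches.*

*Proof.* Let $w\not\equiv0$ be admissible. We first show that it is unbounded. If $m=\sup w<\infty$, then $G_{x,0}(m)=0$, so convexity gives $G_{x,0}(m/2)\le\frac12G_{x,0}(0)$. Dividing by $x$ and letting $x\to\infty$ gives $\sqrt m\le\frac12\sqrt{2m}$, which is false.

Let $\mathcal Z$ be the set of nondecreasing functions $\zeta:[0,\infty)\to\mathbb R$ for which

$$
F_{R,p}[\zeta](E)=\int_p^\infty\big(\zeta(R)-\zeta(E+\tfrac12q^2)\big)_+\,dq
$$

is convex in $E\ge0$ for all $R\ge0$ and $p\le0$. By (5), the inverse $z$ of $w$ belongs to $\mathcal Z$. Conversely, a homeomorphism of $[0,\infty)$ that belongs to $\mathcal Z$ has an admissible inverse.

The set $\mathcal Z$ has three properties:

- It contains every concave nondecreasing function, since the integrand is then convex in $E$.
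- It is closed under sums and averages. Indeed, the positive part only restricts the integral to $E+\frac12q^2\le R$, so $F_{R,p}$ is linear on nondecreasing functions.
- It is closed under the shifts $\zeta\mapsto\zeta(\cdot+s)$ with $s\ge0$, since $F_{R,p}[\zeta(\cdot+s)](E)=F_{R+s,p}[\zeta](E+s)$.

Take a smooth probability density $\omega$ with compact support in $(0,1)$, and set

$$
\bar z(u)=\int_0^1z(u+\varepsilon s)\,\omega(s)\,ds,\qquad z_\varepsilon(u)=\bar z(u)-\bar z(0)e^{-u/\varepsilon}+\varepsilon(\sqrt u+u).
$$

Then $z_\varepsilon\in\mathcal Z$, and its inverse $w_\varepsilon$ is regular and admissible, with $w_\varepsilon'\le1/\varepsilon$.

Since $z$ is right-continuous, $z_\varepsilon(u)\to z(u)$ for every $u>0$. We have $z(u)>r$ if $u>w(r)$, and $z(u)<r$ if $0<u<w(r)$. It follows that $w_\varepsilon\to w$ pointwise. The convergence is locally uniform, because the functions are monotone and $w$ is continuous. For a branch $w\equiv0$, use $z_\varepsilon(u)=\varepsilon\sqrt u+u/\varepsilon$ instead.

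In both cases, $s\mapsto z_\varepsilon(s^2)$ is a smooth diffeomorphism of $[0,\infty)$ with derivative $\varepsilon$ at $0$. Thus $w_\varepsilon$ is smooth on $[0,\infty)$, with $w_\varepsilon'(0)=0$ and $w_\varepsilon''(0)=2/\varepsilon^2$. The two approximating branches therefore join to form a $C^2$ function. $\square$

**Lemma A.5.** *Let $W:\mathbb R^n\to[0,\infty)$ be Lipschitz with constant $L$.*

*(a) Every optimal trajectory for the initial cost $\langle\mathbf p,\cdot\rangle$ satisfies $\|\gamma(s)-\gamma(0)-s\mathbf p\|\le Ls^2/2$.*

*(b) If (3) is exact at time $t$, then for all $\mathbf y$ and $\mathbf p$ there is $\mathbf x$ with $\mathbf y\in Y(\mathbf x,t;\mathbf p)$.*

*Proof.* (a) For a unit vector $\boldsymbol\xi$, add the function $\sigma\mapsto\varepsilon(s-\sigma)_+\boldsymbol\xi$ to $\gamma$. Dividing the change in cost by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives

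$$
0\le-\langle\gamma(s)-\gamma(0)-s\mathbf p,\boldsymbol\xi\rangle+\tfrac12Ls^2.
$$

(b) By Lemmas A.1 and A.2, the map $\mathbf x\mapsto\mathbf x+\mathbf y-Y(\mathbf x,t;\mathbf p)$ has a closed graph and non-empty convex values. By (a), these values lie in the closed ball of radius $Lt^2/2$ about $\mathbf y+t\mathbf p$. Kakutani's theorem gives a fixed point, which is the required $\mathbf x$. $\square$

**Lemma A.6.** *Let $n=1$, and suppose that $f=A_t(\cdot,x)$ is not convex. Then there is a strictly convex quadratic $Q$ such that $f+Q$ is non-negative and has exactly two zeros.*

*Proof.* Choose $y_0$ with $f^{**}(y_0)<f(y_0)$. For $\delta\ge0$, set $f_\delta=f+\delta(\cdot-y_0)^2$ and

$$
\mu(\delta)=f_\delta^{**}(y_0)=\inf_\pi\int f_\delta\,d\pi,
$$

where $\pi$ ranges over finitely supported probability measures with mean $y_0$. The function $\mu$ is concave, and $\mu(\delta)<f(y_0)$ for small $\delta$. Fix such a $\delta>0$ at which $\mu$ is differentiable.

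As in Lemma A.2(b), $f_\delta^{**}$ agrees near $y_0$ with an affine function $\ell\le f_\delta$. The set $Z=\{f_\delta=\ell\}$ has points on both sides of $y_0$ and does not contain $y_0$.

If $a<y_0<b$ with $a,b\in Z$, then the measure on $\{a,b\}$ with mean $y_0$ attains the infimum. Its variance $(y_0-a)(b-y_0)$ must therefore equal $\mu'(\delta)$. Since this holds for every such pair, $Z$ has exactly two points. Take $Q=\delta(\cdot-y_0)^2-\ell$. $\square$

## Appendix B. Some computations for Proposition 2.2

### B.1 Proof of Proposition 2.2(b)

Fix $m\in(0,1)$, and choose $m'$ and $b$ with $2m<2m'<b<1+m$. For small $\delta>0$, take continuous functions $\rho_+,\rho_-\ge0$ on $[0,\infty)$ with the following properties:

- $\rho_+$ is supported in $[0,1-\delta]$, has integral $m$, and satisfies $\rho_+(u)\le m'/((1-u)\log(1/\delta))$ there;
- $\rho_-$ is supported in $[1,1+\delta^2]$ and has integral $b$.

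The first choice is possible because the upper bound has integral $m'>m$.

Define $z$ by $z(0)=0$, $z'(0)=1$ and $z''=\rho_+-\rho_-$. Then $z'\ge\min\{1,1+m-b\}>0$, so $w=z^{-1}$ is regular.

Set $I_\pm(E)=\int_E^\infty\rho_\pm(u)(u-E)^{-1/2}du$. For $0<E<1-\delta$, substitute $\theta=(1-u)/(1-E)$ and use $\int_\delta^1\theta^{-1}(1-\theta)^{-1/2}d\theta\le\log(4/\delta)$. This gives the first of the two bounds

$$
I_+(E)\le\frac{m'}{\sqrt{1-E}}\cdot\frac{\log(4/\delta)}{\log(1/\delta)},\qquad I_-(E)\ge\frac{b}{\sqrt{(1+\delta)(1-E)}}.
$$

The second follows from $1+\delta^2-E\le(1+\delta)(1-E)$. For $E\ge1-\delta$, we have $I_+(E)=0$.

Since $b>2m'$, a sufficiently small $\delta$ gives $2I_+\le I_-$ everywhere. Hence, for all $p\le0$,

$$
\sqrt2\int_p^\infty z''(E+\tfrac12q^2)\,dq\le2I_+(E)-I_-(E)\le0.
$$

By Lemma A.3, $w$ is admissible. Its slope falls from $w'(0)=1$ to $w'(z(1))=1/(1+m)$, and $m$ can be taken arbitrarily close to $1$. $\square$

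### B.2 Proof of Proposition 2.2(c)

Define $z$ by $z(0)=0$ and

$$
z'(u)=\frac1{\sqrt u}+\frac{e^{-u}}{16}\sum_{k=1}^\infty3^{-k}\cos(4^ku).
$$

Define $z_N$ in the same way, using the first $N$ terms of the series. Since $e^{-u}\le u^{-1/2}$, all these functions are increasing homeomorphisms of $[0,\infty)$. With $c_k=1-i4^k$, we have

$$
z_N''(u)=-\tfrac12u^{-3/2}-\tfrac1{16}\operatorname{Re}\sum_{k=1}^N3^{-k}c_ke^{-c_ku}.
$$

We need the Fresnel-type bound

$$
\Big|\int_p^\infty e^{-cq^2/2}\,dq\Big|\le4|c|^{-1/2}\qquad\text{for }p\in\mathbb R,\ \operatorname{Re}c>0.
$$

For $p\ge0$, the contour $q=p+s/\sqrt c$, $s\ge0$, gives the bound $\sqrt{\pi/(2|c|)}$. For $p<0$, add the modulus $\sqrt{2\pi/|c|}$ of the integral over the whole line.

Now use $|c_k|^{1/2}\le\sqrt2\cdot2^k$, $e^{-E}\le1/E$ and $\int_0^\infty(E+\frac12q^2)^{-3/2}dq=\sqrt2/E$. For $p\le0$, we obtain

$$
\int_p^\infty z_N''(E+\tfrac12q^2)\,dq\le-\frac1{\sqrt2\,E}+\frac{4\sqrt2}{16E}\sum_{k=1}^\infty\Big(\frac23\Big)^k=0.
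$$

By Lemma A.3, each $z_N^{-1}$ is admissible. Since $z_N\to z$ uniformly, formula (5) shows that $w=z^{-1}$ is admissible too.

The potential $U(x)=-w(|x|)$ is $C^1$, and (3) is exact at every time by Proposition 2.1. If $U$ were concave on an interval, then $z'$ would be monotone on an interval, and hence differentiable at some point. This contradicts Hardy's theorem [10] that $\sum_ka^k\cos(b^ku)$ has a finite derivative nowhere when $0<a<1$ and $ab\ge1$. $\square$
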